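\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\allowdisplaybreaks
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Side Information of Exact Reverse-Time Diffusion:\\
Twice the Mutual Information Suffices, and the Factor Two Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mo2026} show that a linear Gaussian forward diffusion on $\R^n$ has an exact linear Gaussian reverse when the reverse is told the initial sample $x_0$. For continuous data this is infinitely many bits. We determine how far that requirement can be reduced. For every data distribution, $x_0$ can be replaced in all the noise-driven reverse steps by a discrete label of entropy at most $2I(X_0;X_1)+O(\log 2n)$. The reverse remains exact, linear and Gaussian, and one label serves every continuation of the forward process. Neither term can be improved, even if the reverse may have nonlinear coefficients and non-Gaussian noise, provided it is affine in that noise. Data on one sphere require entropy $2I(X_0;X_1)-\frac13$, which is of order $n^{2/3}$, and data on another require $\frac16\log(n/2)$ although $I(X_0;X_1)\le\frac12$. For data in a ball we find the worst-case entropy up to an additive logarithm. At every fixed signal-to-noise ratio it exceeds the cost of reversal with exponentially small error by an amount linear in $n$. The lower bounds use a rigidity theorem: a reverse that is affine in its noise exists if and only if the state is Gaussian given the side information.
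\end{abstract}

\section*{Introduction}
A diffusion model generates data by running a noising process backward \citep{song2019,ho2020}. In continuous time, the reversed process is again a diffusion driven by Gaussian noise \citep{anderson1982,song2021}. Discrete time is less forgiving. \citet{dasgupta2026} construct exact reverses of stochastic difference equations, but their reverse maps are in general nonlinear in the backward noise. They also prove that a reverse which is affine in that noise, called \emph{input-affine}, fails to exist for a wide class of state densities. \citet{mo2026} restore the affine form by conditioning on the initial sample. If $x_0$ is carried along as a frozen component of the state, the exact reverse is linear and Gaussian, and for the denoising diffusion probabilistic model (DDPM) it is the familiar denoising step.

These results describe two extremes, in which the reverse knows either nothing about the sample or all of it. This paper asks how much it has to know. We allow the frozen component to be any random variable $S$, and we minimize its Shannon entropy subject to the existence of an exact input-affine reverse from $x_T$ to $x_1$. Even finiteness of the minimum is not evident. Quantizing $x_0$ does not work: a cell that contains more than one point of the support leaves a non-Gaussian conditional law, however small the cell is.

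We prove that the minimum is at most $2I(X_0;X_1)+O(\log 2n)$ for every data distribution (Theorem~\ref{thm:upper}). Examples show that both the factor $2$ and the logarithm are necessary (Theorem~\ref{thm:lower}). For data in a ball, with signal-to-noise ratio $P$ at the first step, the worst-case minimum is $n\,r(P)+O_P(\log 2n)$, where
\begin{equation}\label{eq:rate}
r(P)=\min_{0\le\rho<1}\Big\{P(1-\rho)-\tfrac12\log(1-\rho^2)\Big\}
\end{equation}
(Theorem~\ref{thm:ball}). Any rate above $\frac12\log(1+P)$ suffices if an exponentially small error is tolerated, and $r(P)$ is strictly larger. Exactness doubles the cost as $P\to0$ and adds half a nat per coordinate as $P\to\infty$. Along the way we complete the nonexistence result of \citet{dasgupta2026} for square noise matrices: without side information, only Gaussian states have an input-affine reverse (Theorem~\ref{thm:rigid}).

The closest quantitative results on diffusion models concern approximation. \citet{aghapour2026} bound discretization error by the entropy of a latent Gaussian mixture label, and \citet{akhtar2026} study the path-space error of Gaussian reverse kernels. Approximating a channel output by a small mixture is the subject of resolvability theory \citep{han1993,cuff2013}; see \citet{ma2025} for Gaussian mixtures. Our problem is closer in spirit to exact common information \citep{kumar2014}, where the mixture components must be product measures instead of Gaussians. For that problem, \citet{li2017} obtain finite-entropy decompositions of continuous laws. \citet{yu2020} show that exactness can cost strictly more than approximation, and for Gaussian sources they give an upper bound with an additive correction similar to the one in \eqref{eq:gap} below. From this literature we borrow the idea of fitting a finite mixture underneath the target and decomposing the small remainder separately. We know of no earlier bound on the entropy of exact Gaussian decompositions, or on the side information of an exact reverse.

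Section~\ref{sec:conditions} defines and characterizes the admissible side information. Section~\ref{sec:construction} constructs a label of small entropy, and Section~\ref{sec:limits} gives the lower bounds and the worst-case rate. Proofs are collected in the appendices. Logarithms are natural, $\varphi$ is the standard Gaussian density on $\R^n$, and $C$ denotes absolute constants.

\section{Exact Reverse Conditions with Side Information}\label{sec:conditions}
We use the general forward process of \citet{mo2026},
\begin{equation}\label{eq:forward}
X_t=A_tX_{t-1}+B_tU_t,\qquad 1\le t\le T.
\end{equation}
Here $T\ge2$, the matrices $A_t,B_t\in\R^{n\times n}$ are invertible, and the $U_t\sim\cN(0,I_n)$ are independent of each other and of $X_0$. DDPM is the case $A_t=\sqrt{\alpha_t}I_n$, $B_t=\sqrt{\beta_t}I_n$ with $\alpha_t=1-\beta_t$.

\begin{definition}\label{def:admissible}
A random variable $S$ with values in a standard Borel space is \emph{frozen} if $(S,X_1)$ is independent of $(U_2,\dots,U_T)$. A frozen $S$ is \emph{admissible} if there are measurable maps $a_t,D_t$ and random vectors $V_t\in\R^n$ such that
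\begin{equation}\label{eq:affine}
X_{t-1}=a_t(X_t,S)+D_t(X_t,S)V_t,\qquad 2\le t\le T,
\end{equation}
and the following conditions hold:
\begin{enumerate}
\item Each matrix $D_t(x,s)$ is invertible, so that $(x_{t-1},u_t)\leftrightarrow(x_t,v_t)$ is a bijection for each $s$.
\item Given $S$, the vector $V_t$ is independent of $(X_t,\dots,X_T)$.
\item Given $S$, the vectors $V_2,\dots,V_T$ are independent.
\end{enumerate}
\end{definition}

The maps $a_t,D_t$ may be nonlinear, and the law of $V_t$ is arbitrary and may depend on $S$. The construction of \citet{mo2026} shows that $S=X_0$ is admissible. A constant $S$ gives the input-affine reverses of \citet{dasgupta2026}.

\begin{theorem}\label{thm:rigid}
A frozen variable $S$ is admissible if and only if the conditional law of $X_1$ given $S$ is almost surely Gaussian, possibly degenerate.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rigid}.
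\end{proof}

To use the theorem, normalize the first step by setting
\[
X=B_1^{-1}A_1X_0,\qquad Y=B_1^{-1}X_1=X+U_1 .
\]
Let $\mu$ be the law of $X$, let $\nu=\mu*\varphi$ be the density of $Y$, and put
\[
\cI(\mu)=I(X;Y)=I(X_0;X_1),\qquad \cH(\mu)=\inf\{H(S):S\text{ admissible}\},
\]
where $H(S)=\infty$ if $S$ is not discrete. Theorem~\ref{thm:rigid} gives
\begin{equation}\label{eq:mixture}
\cH(\mu)=\inf\Big\{\sum_s w_s\log\frac1{w_s}\;:\;\nu=\sum_s w_s\,\cN(m_s,\Sigma_s)\Big\},
\end{equation}
the infimum being over finite or countable mixtures with positive weights. Indeed, a discrete admissible $S$ yields such a mixture. Conversely, given a mixture, draw $S$ from its posterior given $Y$, using independent randomness. In particular, $\cH$ depends only on $\mu$, and the same label serves every $T$ and every choice of $(A_t,B_t)_{t\ge2}$.

For a discrete admissible $S$ the reverse is explicit. Let $\bar m_t$ and $\bar\Sigma_t$ be the mean and covariance of $X_t$ given $S$. For $t\ge2$ they satisfy $\bar m_t=A_t\bar m_{t-1}$ and $\bar\Sigma_t=A_t\bar\Sigma_{t-1}A_t^\top+B_tB_t^\top$. Since $X_1$ has a density, $\bar\Sigma_1\succ0$. Hence $I_n-B_t^\top\bar\Sigma_t^{-1}B_t$ has an invertible Cholesky factor $L_t$, and Gaussian conditioning gives
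\begin{equation}\label{eq:reverse}
X_{t-1}=A_t^{-1}\Big(X_t-B_t\big(B_t^\top\bar\Sigma_t^{-1}(X_t-\bar m_t)+L_tZ_t\big)\Big),\qquad 2\le t\le T.
\end{equation}
The $Z_t$ are independent standard Gaussians, and $Z_t$ is independent of $(S,X_t,\dots,X_T)$. This is the classical backward model of \citet{verghese1979}, applied conditionally on $S$. It is also the formula of \citet[Theorem~2]{mo2026}, with moments given $S$ in place of moments given $x_0$.

\begin{remark}
The range $2\le t\le T$ is the range of the noise-driven steps in \citet[Definition~1]{mo2026}. Their remaining step returns the $x_0$ that was supplied. If the data have no atoms, no discrete label can reproduce that deterministic step, because the law of $X_0$ given $(X_1,S)$ has no atoms either. Our reverses therefore end at $X_1$.
\end{remark}

\section{Constructing a Label of Small Entropy}\label{sec:construction}
The construction is governed by the quantities
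\begin{equation}\label{eq:KJ}
K(x)=\int e^{-|x-x'|^2/2}\,\mu(dx')=(2\pi)^{n/2}\nu(x),\qquad \cJ(\mu)=-\int\log K\,d\mu .
\end{equation}
The functional $\cJ$ is the pairwise Kullback--Leibler upper bound on $\cI$ \citep{haussler1997,kolchinsky2017}. It is also the similarity-sensitive entropy of \citet{leinster2012} for the Gaussian kernel.

In an exact mixture, each weighted component must lie below $\nu$ everywhere. The natural components $\cN(x,I_n)$ may fail to do so with any positive weight, because their tails can be heavier than those of $\nu$. However, only one direction causes trouble. Suppose that $\mu$ has bounded support, and let $g(x)=\E[X-x\mid Y=x]$. Jensen's inequality gives, for all $w\in\R^n$,
\begin{equation}\label{eq:tangent}
\nu(x+w)=\varphi(w)\int e^{\ip{w}{x'-x}}e^{-|x'-x|^2/2}\mu(dx')\;\ge\;K(x)\,\varphi(w)\,e^{\ip{g(x)}{w}} .
\end{equation}
We therefore cut $\cN(x,I_n)$ into Gaussians that are thin in the direction of $g(x)$. A slice at offset $a$ fits below $\nu$ with weight roughly $K(x)e^{a|g(x)|}$. The offset has mean zero, so its contribution to the log-weight cancels on average. This leads to the following bound.

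\begin{proposition}\label{prop:discrete}
If $\mu$ is supported in a ball of radius $R$, then $\cH(\mu)\le\cJ(\mu)+C\log(1+n+R)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

The known Bhattacharyya lower bound on mutual information \citep{haussler1997,kolchinsky2017}, together with Jensen's inequality, gives $\cJ\le4\cI$. Matching our lower bound requires the constant $2$.

\begin{proposition}\label{prop:two}
If $\mu$ has bounded support, then $\cJ(\mu)\le2\,\cI(\mu)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

A coarse partition of $\R^n$ removes the dependence on $R$ and all assumptions on the data.

\begin{theorem}\label{thm:upper}
For every $n\ge1$ and every probability measure $\mu$ on $\R^n$,
\begin{equation}\label{eq:main}
\cH(\mu)\le 2\,\cI(\mu)+C\log(2n).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
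\end{proof}

In particular, all data with a finite second moment admit the exact reverse \eqref{eq:reverse} with a label of finite entropy.

\section{Lower Bounds and the Cost of Exactness}\label{sec:limits}
\subsection{Both Terms Are Necessary}
Exactness constrains the components of a mixture in three ways.

\begin{lemma}\label{lem:components}
Let $\mu$ have bounded support, and let $\nu=\sum_sw_s\cN(m_s,\Sigma_s)$ with all $w_s>0$. Then $\Sigma_s\preceq I_n$ for all $s$, and $\sum_sw_s|m_s|^2\ge\E|X|^2$. Moreover, for every proper affine subspace $E\subset\R^n$,
\begin{equation}\label{eq:subspace}
\sum_{s:\,m_s\in E}w_s\le\E\,e^{-\operatorname{dist}(X,E)^2/2}.
\end{equation}
In particular, $w_s\le K(m_s)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $\sigma_{n,R}$ be the uniform law on the sphere of radius $R>0$ centered at the origin of $\R^n$. Let $\Theta$ be the first coordinate of a uniform unit vector, and define
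\begin{equation}\label{eq:h}
h_n(R)=-\log\E\,e^{-R^2(1-\Theta)}=\cJ(\sigma_{n,R}).
\end{equation}

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{enumerate}[label=\Roman*.]
\item If $\mu$ has bounded support, then $\cH(\mu)\ge\cI(\mu)$.
\item For all $n$ and $R$,
\[
\cH(\sigma_{n,R})\;\ge\;h_n(R)\;\ge\;R^2-\frac{R^4}{2n}\;\ge\;2\,\cI(\sigma_{n,R})-\frac{R^6}{3n^2}.
\]
\item For $n\ge2$, we have $\cI(\sigma_{n,1})\le\frac12$ and $\cH(\sigma_{n,1})\ge\frac16\log(n/2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Part~I, Theorem~\ref{thm:upper} determines $\cH$ within a factor of two and an additive logarithm for every bounded data distribution. Part~II with $R=n^{1/3}$ gives $\cH\ge2\cI-\frac13$ and $\cH\ge\frac12n^{2/3}$. With $R^2=nP$ and $\cI\le R^2/2$, it gives $\cH-c\,\cI\ge nP(2-c-P)/2$ for $c\ge0$. Thus no bound of the form $\cH\le c\,\cI+o(n)$ holds with $c<2$. Part~III shows that $\cH$ is not bounded by any function of $\cI$ alone, and that the order of the additive term in \eqref{eq:main} is correct.

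\subsection{The Worst Case for Data in a Ball}
The sphere is essentially the hardest distribution at every signal-to-noise ratio.

\begin{theorem}\label{thm:ball}
For all $n$ and $R$,
\begin{equation}\label{eq:minimax}
h_n(R)\le\sup_{\mu:\ \mu(|x|\le R)=1}\cH(\mu)\le h_n(R)+C\log(1+n+R).
\end{equation}
For fixed $P>0$ and $R^2=nP$, the supremum is $n\,r(P)+O_P(\log 2n)$, with $r$ as in \eqref{eq:rate}. Moreover,
\begin{equation}\label{eq:gap}
r(P)\ge\frac12\log(1+P)+\frac{P}{2(1+P)} .
\end{equation}
We have $r(P)/P\to1$ as $P\to0$, and $r(P)-\frac12\log(1+P)\to\frac12$ as $P\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

\begin{remark}
The last term of \eqref{eq:gap} is caused by exactness. The soft-covering lemma \citep{cuff2013} states that the average of $M$ unit Gaussians, with centers drawn independently from $\mu$, has expected total variation distance from $\nu$ at most
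\[
\Pr\Big(\log\frac{\varphi(U_1)}{\nu(Y)}>a\Big)+\frac12\sqrt{e^a/M}\qquad\text{for every }a\in\R .
\]
Suppose that $|X|^2\le nP$, and let $\psi$ be the density of $\cN(0,(1+P)I_n)$. Then $\Pr(\nu(Y)<e^{-\epsilon n}\psi(Y))\le e^{-\epsilon n}$, and
\[
\log\frac{\varphi(U_1)}{\psi(Y)}=\frac n2\log(1+P)+\frac{|X|^2+2\ip{X}{U_1}-P|U_1|^2}{2(1+P)} .
\]
The last fraction exceeds $\epsilon n$ with exponentially small probability. So any label rate above $\frac12\log(1+P)$ gives a reverse of the form \eqref{eq:reverse} whose trajectory law is exponentially close to the true one. For DDPM with $\beta_1=10^{-4}$ and $|x_0|^2\le n$, this rate is about $4.61$ nats per coordinate, while the worst-case exact rate is about $5.11$.
\end{remark}

\section*{Conclusion}
The exact reverse of \citet{mo2026} does not need all of $x_0$. A label of entropy $2I(X_0;X_1)+O(\log 2n)$ always suffices, and within the class of input-affine reverses with frozen side information, neither term can be improved. These are existence results: the label is built from the data distribution, and we do not give an efficient way to learn it. Proposition~\ref{prop:discrete} and Theorem~\ref{thm:lower} determine $\cH$ up to an additive logarithm for spheres. A formula of that precision for every bounded distribution remains open.

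\appendix

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}
Throughout this appendix we condition on $S=s$. The noises $U_2,\dots,U_T$ remain standard Gaussian and independent of $X_1$.

\paragraph{Sufficiency.}
If $X_1$ is Gaussian, then so is $(X_1,\dots,X_T)$. Take $D_t=I_n$ and $V_t=X_{t-1}-\E[X_{t-1}\mid X_t]$, which is independent of $X_t$. The pair $(V_t,X_t)$ is a function of $(X_1,U_2,\dots,U_t)$, so $V_t$ is independent of $(X_t,U_{t+1},\dots,U_T)$. The latter vector determines $X_j$ for $j\ge t$ and $V_j$ for $j>t$. Conditions 2 and 3 follow, as in \citet[Lemma~1]{dasgupta2026}.

\paragraph{Necessity.}
We use the J\"orgens--Calabi--Pogorelov theorem \citep{pogorelov1972}: a smooth convex function on $\R^n$ whose Hessian determinant is a positive constant is a quadratic polynomial. The symmetry that appears below is that of a homogeneous Hessian metric \citep{shima1980}, but we do not need the structure theory of such metrics.

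Put $W=B_2^{-1}A_2X_1$, so that $B_2^{-1}X_2=W+U_2$. The law of $W$ given $W+U_2=y$ is
\[
\kappa_y(dw)=e^{\ip yw-|w|^2/2-k(y)}\Pr(W\in dw),\qquad k(y)=\log\E\,e^{\ip yW-|W|^2/2}.
\]
By \eqref{eq:affine} at $t=2$ and Condition 2, for Lebesgue-almost every $y$ the law $\kappa_y$ is an invertible affine image of the law of $V_2$. Thus the $\kappa_y$ are invertible affine images of one another for $y$ in a dense set.

Translate $W$ so that the affine hull of its support is a linear subspace $E$. If $E=\{0\}$ there is nothing to prove. Every $\kappa_y$ has affine hull $E$ and depends only on the projection of $y$ onto $E$. An affine bijection between two of these laws therefore preserves $E$, and we may assume $E=\R^n$. Then $k$ is smooth and $\nabla^2k(y)=\operatorname{Cov}(\kappa_y)\succ0$. Put $\Delta=\det\nabla^2k$.

Choose $b$ with $\Pr(|W|\le b)\ge\frac12$. Jensen's inequality gives
\[
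\frac12\int|w-y|^2\,d\kappa_y\le\log\int e^{|w-y|^2/2}\,d\kappa_y=-\log\E\,e^{-|W-y|^2/2}\le\log2+\frac{(|y|+b)^2}2 .
\]
Hence $\Delta$ grows at most polynomially.

Suppose that $\kappa_{y'}$ is the image of $\kappa_y$ under $w\mapsto F^\top w+c$, with $F$ invertible. Comparing Laplace transforms,
\[
k(y'+\eta)-k(y')=\ip c\eta+k(y+F\eta)-k(y)\qquad\text{for all }\eta\in\R^n .
\]
Let $\Phi(z)=y+F(z-y')$. Differentiating twice gives
\begin{equation}\label{eq:Delta}
\Delta(z)=(\det F)^2\,\Delta(\Phi(z))\qquad\text{for all }z\in\R^n.
\end{equation}
We claim that $|\det F|=1$. Otherwise, after replacing $\Phi$ by its inverse if necessary, $|\det F|<1$. Then $\Delta(\Phi^j(z))=|\det F|^{-2j}\Delta(z)$ grows exponentially in $j$ for every $z$.

However, $\Phi$ has an orbit of polynomial growth. To find it, write $\R^n=E_1\oplus E_2$ with both summands $F$-invariant, where $F-I_n$ is nilpotent on $E_1$ and invertible on $E_2$. Write $\Phi(z)=Fz+b_1+b_2$ with $b_i\in E_i$, and let $z_0\in E_2$ solve $(I_n-F)z_0=b_2$. Then $\Phi^j(z_0)=z_0+\sum_{i<j}F^ib_1$, which is polynomial in $j$. This contradicts the polynomial growth of $\Delta$ and proves the claim.

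Taking $z=y'$ in \eqref{eq:Delta} now gives $\Delta(y')=\Delta(y)$. So $\Delta$ is constant on a dense set, hence everywhere, and $k$ is quadratic. It follows that $\kappa_0$ is Gaussian. The law of $W$ is proportional to $e^{|w|^2/2}\kappa_0(dw)$, so it is a probability measure whose log-density is quadratic. Thus $W$ and $X_1$ are Gaussian. \qed

\section{Proof of Proposition \ref{prop:discrete}}\label{app:discrete}
By the entropy of a mixture we mean the entropy of its weights. We first give a crude exact decomposition, which will be applied only to a remainder of small mass. Call a probability density $p$ on $\R^n$ \emph{$L$-regular} if it is positive and $C^1$, and
\[
|\nabla\log p(y)|\le L(1+|y|)\quad\text{for all }y,\qquad\int|y|^2p(y)\,dy\le L .
\]

\begin{lemma}\label{lem:regular}
If $L\ge\max(n,200)$, every $L$-regular density is a countable Gaussian mixture of entropy at most $16\,n\log L$.
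\end{lemma}
\begin{proof}
For $|z|\le2L$ and any $y$, integration along the segment from $z$ to $y$ gives
\begin{equation}\label{eq:loglip}
|\log p(y)-\log p(z)|\le3L^2|y-z|+\frac L2|y-z|^2\le\frac1L+\frac{L^6}2|y-z|^2 .
\end{equation}
Let $\ell=L^{-6}$, let $\mathcal Z=\{z\in\ell\mathbb Z^n:|z|\le2L\}$, and let $\varphi_*$ be the density of $\cN(0,L^{-8}I_n)$. Define
\[
q(y)=e^{-5/L}\sum_{z\in\mathcal Z}\ell^np(z)\,\varphi_*(y-z).
\]
A nonnegative unimodal function $f$ on $\R$ satisfies $\sum_{j\in\mathbb Z}\ell f(u-j\ell)\le\int f+\ell\max f$. Apply this in each coordinate, after using \eqref{eq:loglip} to bound $p(z)/p(y)$. We obtain
\[
\frac{q(y)}{p(y)}\le e^{-4/L}\Big((1-L^{-2})^{-1/2}+L^{-2}\Big)^n\le e^{-4/L}(1+2L^{-2})^L\le e^{-2/L}\le1-\frac1L .
\]
The cubes of side $\ell$ centered on $\mathcal Z$ cover the ball $|y|\le L$, which has $p$-mass at least $1-1/L$. On the cube centered at $z$, \eqref{eq:loglip} gives $p\le e^{2/L}p(z)$. Therefore $\int q\ge e^{-7/L}(1-1/L)\ge1-8/L$.

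The remainder $p-q$ lies between $p/L$ and $p$, and its mass lies in $[1/L,8/L]$. Also $|\nabla q|\le L^8(|y|+2L)q\le2L^9(1+|y|)p$. Hence the normalized remainder is $L^{11}$-regular. Finally, $|\mathcal Z|+1\le L^{8n}$, so the choice among the components of $q$ and the remainder has entropy at most $8n\log L$.

Repeat the construction on the normalized remainder, using $L^{11^j}$ in place of $L$ at stage $j=0,1,\dots$. The mass that reaches stage $j$ is at most $25^{-j}$, so the components sum to $p$ in $L^1$. By the chain rule, the total entropy is at most
\[
\sum_{j\ge0}25^{-j}\cdot8n\cdot11^j\log L\le16\,n\log L.\qedhere
\]
\end{proof}

We now prove the proposition. Both $\cH$ and $\cJ$ are invariant under translation, so assume $|X|\le R$. Put $N=\max(n,R,200)$.

\paragraph{Step 1: thin Gaussians below $\nu$.}
For $|x|\le R$, write $g(x)=\gamma\,\omega$ in \eqref{eq:tangent}, where $\gamma=|g(x)|\le2N$ and $\omega=\omega(x)$ is a unit vector. If $g(x)=0$, let $\omega$ be a fixed unit vector. Put $\tau=N^{-2}$. For $\theta=(x,a)$ with $a\in\R$, let $G_\theta$ be the density of
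\[
\cN\big(x+a\omega,\ I_n-(1-\tau)\omega\omega^\top\big).
\]
With $\pi=\mu\otimes\cN(0,1-\tau)$ we have $\int G_\theta\,\pi(d\theta)=\nu$.

For $w\in\R^n$ write $\ip\omega w=a+u$. By \eqref{eq:tangent},
\begin{align*}
\log\frac{G_\theta(x+w)}{\nu(x+w)}
&\le\log\frac N{K(x)}-\frac{u^2}{2\tau}+\frac{(a+u)^2}2-\gamma(a+u)\\
&\le\log\frac N{K(x)}+\frac{a^2}2-\gamma a+\tau(a-\gamma)^2=:J(\theta).
\end{align*}
The second line maximizes over $u$ and uses $\tau\le\frac12$. Thus $G_\theta\le e^{J(\theta)}\nu$ everywhere. Since both are probability densities, $J\ge0$. Under $\pi$ the offset $a$ is centered and independent of $x$, so
\begin{equation}\label{eq:meanJ}
\int J\,d\pi\le\cJ(\mu)+\log N+5 .
\end{equation}
When $|a|\le N$, the mean of $G_\theta$ has norm at most $2N$. Using also $K(x)\ge e^{-2N^2}$, we get
\begin{equation}\label{eq:crude}
J(\theta)\le5N^2,\qquad|\nabla\log G_\theta(y)|\le2N^3(1+|y|),\qquad\int|y|^2G_\theta(y)\,dy\le5N^2 .
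\end{equation}
Moreover, $|\nabla\log\nu(y)|=|\E[X\mid Y=y]-y|\le N+|y|$.

\paragraph{Step 2: selecting finitely many components.}
We sample each component in proportion to the bound on its relative contribution, as in the sensitivity sampling of \citet{langberg2010}. Let $\{\theta_i\}$ be a Poisson process on $\{|a|\le N\}$ with the finite intensity measure $N^6e^{J}\pi$. Define
\[
v_i=N^{-6}e^{-J(\theta_i)},\qquad q_0=\sum_iv_iG_{\theta_i}.
\]
The sum $\sum_iv_i$ has mean $\pi(|a|\le N)\in[1-N^{-2},1]$ and variance at most $N^{-6}$. By \eqref{eq:meanJ} and $J\ge0$, the sum $\sum_iv_i\log(1/v_i)$ has mean at most $\cJ(\mu)+7\log N+5$. Its variance is at most $N^{-6}(5N^2+6\log N)^2\le36N^{-2}$. By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:good}
1-\frac2N\le\sum_iv_i\le2,\qquad\sum_iv_i\log\frac1{v_i}\le\cJ(\mu)+7\log N+6 .
\end{equation}

For fixed $y$, the variable $N^6q_0(y)/\nu(y)$ is a Poisson sum of terms in $[0,1]$ with mean at most $N^6$. Its logarithmic moment generating function at $\lambda\in(0,1]$ is therefore at most $N^6(\lambda+\lambda^2)$. Taking $\lambda=1/(2N)$ gives
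\[
\Pr\big(q_0(y)>(1+1/N)\nu(y)\big)\le e^{-N^4/4}.
\]
The ball $|y|\le N^3$ contains an $N^{-8}$-net with at most $(3N^{11})^n\le N^{12N}$ points. By a union bound, some realization satisfies \eqref{eq:good} and has $q_0\le(1+1/N)\nu$ on the net. Fix such a realization.

On this ball, $|\nabla\log(q_0/\nu)|\le4N^6$ by Step 1. Consequently
\begin{equation}\label{eq:inside}
q_0\le(1+1/N)e^{4/N^2}\nu\le(1+2/N)\nu\qquad\text{for }|y|\le N^3 .
\end{equation}
On all of $\R^n$, \eqref{eq:crude} and \eqref{eq:good} give $q_0\le2e^{5N^2}\nu$.

\paragraph{Step 3: the tails and the remainder.}
Set
\[
q(y)=(1-3/N)\,e^{-|y|^2/N^3}q_0(y).
\]
Outside the ball, the exponential factor is at most $e^{-N^3}$. Together with the two bounds on $q_0$, this gives $q\le(1-1/N)\nu$ everywhere.

The function $q$ is again a finite sum of Gaussian densities. By the last bound in \eqref{eq:crude}, its weights $w_i$ satisfy $(1-3/N)(1-5/N)v_i\le w_i\le v_i$. Hence the mass $\epsilon$ of $\nu-q$ lies in $[1/N,10/N]$. Since $v\log(1/v)$ increases on $(0,1/e)$, the entropy bound in \eqref{eq:good} also holds for the $w_i$.

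We have $\nu/N\le\nu-q\le\nu$ and $|\nabla(\nu-q)|\le3N^3(1+|y|)\nu$. The second moment of $\nu$ is at most $N^2+N$. Thus $(\nu-q)/\epsilon$ is $N^5$-regular. Decomposing it by Lemma~\ref{lem:regular} and adding the components of $q$, we express $\nu$ exactly as a countable Gaussian mixture. Its entropy is at most
\[
\cJ(\mu)+7\log N+6+\epsilon\log\frac1\epsilon+\frac{10}N\cdot16\,n\log(N^5)\le\cJ(\mu)+C\log N .
\]
The proposition follows from \eqref{eq:mixture}. \qed

\section{Proof of Proposition \ref{prop:two}}\label{app:two}
We reveal $X$ through many weak Gaussian observations, as in the incremental channel of \citet{guo2005} and in stochastic localization \citep{eldan2013}. We track a dual form of the entropic transport cost from the posterior to itself; see \citet{feydy2019} for this cost.

First suppose that $\mu$ has finite support, of diameter $d$. For $0\le\beta\le1$ define
\[
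\Psi_\beta(\mu)=\max_f\Big\{2\int f\,d\mu-\log\iint e^{f(x)+f(x')-\beta|x-x'|^2/2}\,\mu(dx)\mu(dx')\Big\},
\]
where $f$ ranges over real functions on the support. The maximum is attained. Indeed, the objective is unchanged when a constant is added to $f$. If $\max f=0$, a diagonal term bounds the double integral from below, so the objective tends to $-\infty$ as $\min f\to-\infty$.

Jensen's inequality gives $\Psi_0=0$. The arithmetic--geometric mean inequality gives, for any $\mu$,
\begin{equation}\label{eq:amgm}
\iint\frac{e^{-|x-x'|^2/2}}{\sqrt{K(x)K(x')}}\,d\mu\,d\mu\le\frac12\iint e^{-|x-x'|^2/2}\Big(\frac1{K(x)}+\frac1{K(x')}\Big)d\mu\,d\mu=1 .
\end{equation}
Choosing $f=-\frac12\log K$ therefore shows that $\cJ(\mu)\le\Psi_1(\mu)$.

\paragraph{One weak observation.}
Let $0<\delta\le\beta$ and $Y_\delta=\sqrt\delta X+Z$, with $Z$ an independent standard Gaussian. Let $\mu_y$ be the law of $X$ given $Y_\delta=y$. We claim that
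\begin{equation}\label{eq:onestep}
\Psi_\beta(\mu)\le\E\,\Psi_{\beta-\delta}(\mu_{Y_\delta})+2I(X;Y_\delta)+O(\delta^{3/2}).
\end{equation}
Here and below, implied constants depend only on $n$ and $d$.

All terms are invariant under translation, so assume $\E X=0$. Then $|X|\le d$. Put $v=\E|X|^2$. Take a maximizer $f$ for $\Psi_\beta(\mu)$, normalized so that
\[
\Gamma(dx,dx')=e^{f(x)+f(x')-\beta|x-x'|^2/2}\mu(dx)\mu(dx')
\]
is a probability measure. Then $\Psi_\beta(\mu)=2\int f\,d\mu$. The first-order condition for $f$ says that both marginals of $\Gamma$ equal $\mu$. Put $c=\int\ip x{x'}\,d\Gamma$.

Write $\mu_y(dx)=e^{\sqrt\delta\ip xy-\delta|x|^2/2}\mu(dx)/\Lambda(y)$. Using the same $f$ as a test function for $\mu_y$ gives
\begin{equation}\label{eq:test}
\Psi_{\beta-\delta}(\mu_y)\ge2\int f\,d\mu_y+2\log\Lambda(y)-\log\int e^{\xi_y}\,d\Gamma,\qquad\xi_y=\sqrt\delta\ip{x+x'}y-\delta\ip x{x'}.
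\end{equation}
We average the three terms over $y=Y_\delta$. The first has mean $\Psi_\beta(\mu)$. For the second,
\[
I(X;Y_\delta)=\E\log\frac{d\mu_{Y_\delta}}{d\mu}(X)=\frac{\delta v}2-\E\log\Lambda(Y_\delta),
\]
so its mean is $\delta v-2I(X;Y_\delta)$.

For the third term, note that any random variable with $|\xi|\le b$ satisfies
\[
\big|\log\E e^\xi-\E\xi-\tfrac12\operatorname{Var}\xi\big|\le\tfrac43b^3 .
\]
This is Taylor's theorem, since the third derivative of $t\mapsto\log\E e^{t\xi}$ is a third central moment under a tilted law and is at most $8b^3$ in absolute value. As $|\xi_y|=O(\sqrt\delta(1+|y|))$ and $x+x'$ is centered under $\Gamma$, we obtain
\[
\log\int e^{\xi_y}d\Gamma=-\delta c+\frac\delta2\int\ip{x+x'}y^2d\Gamma+O\big(\delta^{3/2}(1+|y|)^3\big).
\]
Now $\E Y_\delta Y_\delta^\top=I_n+O(\delta)$ and $\int|x+x'|^2d\Gamma=2v+2c$. The mean of the last display is thus $\delta v+O(\delta^{3/2})$. The two terms $\delta v$ cancel in the average of \eqref{eq:test}, which proves \eqref{eq:onestep}.

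\paragraph{Iteration.}
Take $\delta=1/k$ and observations $Y^{(j)}=\sqrt\delta X+Z^{(j)}$ for $1\le j\le k$, with independent standard Gaussian noises. All successive posteriors have the same support as $\mu$, so \eqref{eq:onestep} applies to them with the same constant. Use it for $\beta=1,1-\delta,\dots,\delta$. Since $\Psi_0=0$, the chain rule gives
\[
\cJ(\mu)\le\Psi_1(\mu)\le2I\big(X;Y^{(1)},\dots,Y^{(k)}\big)+O(k^{-1/2}).
\]
The statistic $k^{-1/2}\sum_jY^{(j)}$ is sufficient for $X$ and equals $X$ plus standard Gaussian noise. So the mutual information on the right is $\cI(\mu)$. Letting $k\to\infty$ proves the proposition for finite support.

For general bounded $X$, take a finitely valued $X_\eta$ with $|X_\eta-X|\le\eta\le1$, and let $K_\eta$ be the corresponding function \eqref{eq:KJ}. There is a constant $b$, independent of $\eta$, such that $|\log K_\eta(y)-\log K(y)|\le b\eta(1+|y|)$ and $|\nabla\log K(y)|\le b(1+|y|)$. Since $\cJ=-\E\log K(X)$ and $\cI=-\E\log K(X+Z)-n/2$, both functionals converge as $\eta\to0$. \qed

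\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We may assume $\cI(\mu)<\infty$. For a shift $b\in[0,n^2)^n$, define the integer vectors
\[
Q=\lfloor(X+b)/n^2\rfloor,\qquad Q'=\lfloor(Y+b)/n^2\rfloor,
\]
with floors taken coordinatewise. The average of $\E\|Q-Q'\|_1$ over a uniform shift is $\E\|U_1\|_1/n^2\le1/n$. Fix a shift for which $\E\|Q-Q'\|_1\le1/n$.

Compare the law of $Q-Q'$ with the law on $\mathbb Z^n$ proportional to $e^{-n\|j\|_1}$. Since entropy is at most cross-entropy,
\[
H(Q\mid Y)\le H(Q-Q')\le n\,\E\|Q-Q'\|_1+n\log\frac{1+e^{-n}}{1-e^{-n}}\le2 .
\]
Thus $H(Q)\le I(Q;Y)+2$.

The law $\mu_j$ of $X$ given $Q=j$ is supported in a ball of radius $n^{5/2}$. By Propositions~\ref{prop:discrete} and~\ref{prop:two}, $\mu_j*\varphi$ is a countable Gaussian mixture of entropy at most $2\cI(\mu_j)+C\log(2n)$. Combining these mixtures with weights $\Pr(Q=j)$ gives
\[
\cH(\mu)\le I(Q;Y)+2+2I(X;Y\mid Q)+C\log(2n).
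\]
Because $Q$ is a function of $X$, we have $\cI(\mu)=I(Q;Y)+I(X;Y\mid Q)$. This proves \eqref{eq:main}. \qed

\section{Proofs of Lemma \ref{lem:components} and Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{Lemma~\ref{lem:components}.}
Suppose that $|X|\le R$. For every $\eta\in\R^n$,
\[
w_s\,e^{\ip\eta{m_s}+\eta^\top\Sigma_s\eta/2}\le\E\,e^{\ip\eta Y}\le e^{R|\eta|+|\eta|^2/2}.
\]
Letting $|\eta|\to\infty$ along any ray gives $\Sigma_s\preceq I_n$. Also $\Sigma_s\succ0$, since $Y$ has a density. Comparing second moments,
\[
\sum_sw_s|m_s|^2=\E|X|^2+n-\sum_sw_s\operatorname{tr}\Sigma_s\ge\E|X|^2 .
\]

For \eqref{eq:subspace}, translate so that $E$ is linear. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $j=\dim E^\perp\ge1$. A component with $m_s\in E$ projects to a centered Gaussian on $E^\perp$ with covariance at most the identity. Its density at the origin is therefore at least $(2\pi)^{-j/2}$. The density of $\Pi Y$ at the origin is $(2\pi)^{-j/2}\E e^{-|\Pi X|^2/2}$. Any finite sum of the weighted projected components lies below the density of $\Pi Y$ almost everywhere, hence everywhere by continuity. Evaluating at the origin proves \eqref{eq:subspace}. The choice $E=\{m_s\}$ gives $w_s\le K(m_s)$. \qed

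\medskip
For Theorem~\ref{thm:lower}, fix any mixture in \eqref{eq:mixture} and let $S$ be its label.

\paragraph{Part I.}
Write $\mathrm h$ for differential entropy. Since $\Sigma_s\preceq I_n$, we have $\mathrm h(Y\mid S)\le\mathrm h(U_1)$. Therefore
\[
H(S)\ge I(S;Y)\ge\mathrm h(Y)-\mathrm h(U_1)=\cI(\mu).
\]

\paragraph{Part II.}
The moments of the uniform law on the sphere give, for $v\ge0$,
\[
M(v):=\E\,e^{\sqrt v\,\Theta}=\sum_{k\ge0}c_kv^k,\qquad c_k=\frac1{2^kk!\prod_{i=0}^{k-1}(n+2i)} .
\]
Since $(k+1)c_{k+1}=c_k/(2n+4k)$, the ratio $M'(v)/M(v)$ is the mean of $1/(2n+4k)$ under the law on $k$ proportional to $c_kv^k$. Its derivative with respect to $\log v$ is the covariance of $k$ with a decreasing function of $k$, which is nonpositive. Hence $\log M$ is concave.

For $\mu=\sigma_{n,R}$ we have $-\log K(m)=F(|m|^2)$, where
\[
F(z)=\frac{z+R^2}2-\log M(R^2z).
\]
This function is convex, $F(R^2)=h_n(R)$, and
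\[
F'(R^2)=\frac12\Big(1-\frac{\E\,\Theta e^{R^2\Theta}}{\E\,e^{R^2\Theta}}\Big)\ge0 .
\]
Lemma~\ref{lem:components} and the tangent line of $F$ at $R^2$ now give
\[
H(S)\ge\sum_sw_sF(|m_s|^2)\ge F(R^2)+F'(R^2)\Big(\sum_sw_s|m_s|^2-R^2\Big)\ge h_n(R).
\]
The series also shows that $M(v)\le e^{v/(2n)}$, so $h_n(R)=R^2-\log M(R^4)\ge R^2-R^4/(2n)$. Finally, the Gaussian maximum-entropy bound gives
\[
2\,\cI(\sigma_{n,R})\le n\log\Big(1+\frac{R^2}n\Big)\le R^2-\frac{R^4}{2n}+\frac{R^6}{3n^2}.
\]

\paragraph{Part III.}
The same maximum-entropy bound gives $\cI(\sigma_{n,1})\le\frac n2\log(1+1/n)\le\frac12$. Let $k=\lfloor n/2\rfloor$, and select the $k$ heaviest components, or all components if there are fewer. Their means lie in a $k$-dimensional linear subspace $E$.

For $X\sim\sigma_{n,1}$, the variable $\operatorname{dist}(X,E)^2$ lies in $[0,1]$ and has mean $(n-k)/n\ge\frac12$. Since $e^{-z/2}\le1-z/3$ on $[0,1]$, inequality \eqref{eq:subspace} shows that the selected components have total weight at most $5/6$. Each remaining component has weight at most $1/(k+1)\le2/n$, and together they have weight at least $1/6$. Hence $H(S)\ge\frac16\log(n/2)$. \qed

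\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}
The lower bound in \eqref{eq:minimax} is Part~II of Theorem~\ref{thm:lower}. For the upper bound, Proposition~\ref{prop:discrete} reduces the task to showing that
\begin{equation}\label{eq:Jball}
\cJ(\mu)\le h_n(R)+\tfrac12+\log(R+1)\qquad\text{whenever }|X|\le R .
\end{equation}
We compare $\cJ$ with the energy $\mathcal E(\lambda)=\iint e^{-|x-x'|^2/2}d\lambda\,d\lambda$, as in the maximum diversity theorem of \citet{leinster2016}. Let $\lambda$ be the probability measure proportional to $K^{-1/2}\mu$. By \eqref{eq:amgm} and Jensen's inequality,
\[
\mathcal E(\lambda)\le\Big(\int K^{-1/2}d\mu\Big)^{-2}\le e^{-\cJ(\mu)} .
\]
The Gaussian kernel is positive definite, so $\mathcal E$ is convex. It is also invariant under the orthogonal group. Hence the average $\bar\lambda$ of $\lambda$ over that group satisfies $\mathcal E(\bar\lambda)\le\mathcal E(\lambda)$.

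Let $\zeta,\zeta'\in[0,R]$ be the norms of two independent samples from $\lambda$, taken independent of $\Theta$. Then
\[
\mathcal E(\bar\lambda)=\E\big[e^{-(\zeta-\zeta')^2/2}e^{-\zeta\zeta'(1-\Theta)}\big]\ge e^{-h_n(R)}\,\E\,e^{-(\zeta-\zeta')^2/2}\ge\frac{e^{-h_n(R)-1/2}}{R+1}.
\]
For the last step, partition $[0,R]$ into at most $R+1$ intervals of length at most one. By the Cauchy--Schwarz inequality, $\zeta$ and $\zeta'$ fall in the same interval with probability at least $1/(R+1)$. This proves \eqref{eq:Jball}.

For $n\ge3$, the density of $\Theta$ on $(-1,1)$ is $b_n(1-\rho^2)^{(n-3)/2}$ with $b_n$ of order $\sqrt n$. The function $P(1-\rho)-\frac12\log(1-\rho^2)$ has positive second derivative on $(-1,1)$, and its minimizer lies in $(0,1)$. Laplace's method applied to \eqref{eq:h} therefore gives $h_n(\sqrt{nP})=n\,r(P)+O_P(1)$.

To prove \eqref{eq:gap}, apply $-\log z\ge1-z$ with $z=(1+P)(1-\rho^2)$. For every $\rho\in[0,1)$,
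\[
P(1-\rho)-\tfrac12\log(1-\rho^2)\ge\tfrac12\log(1+P)+\frac P2-P\rho+\frac{1+P}2\rho^2\ge\tfrac12\log(1+P)+\frac P{2(1+P)} .
\]
The two limits follow by combining \eqref{eq:gap} with the upper bounds on $r(P)$ obtained from $\rho=0$ and $\rho=1-1/(2P)$, respectively. \qed

\end{document}
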